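# Graded-Shap: How Many Gradients Does the Shapley Value of a Decision Tree Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yu and Low (2026) compute the Shapley value of a depth-$D$ decision tree from $\lceil D/2\rceil$ gradients of its multilinear extension. We study how far this number can be reduced by an algorithm that sees the leaf values only through such gradients, taken at arbitrary, adaptively chosen points. For exact values on all depth-$D$ trees, not one gradient can be saved. For trees with $L$ leaves and leaf values in $[-1,1]$, we determine up to constant factors how many gradients a deterministic algorithm needs for error $\varepsilon$, provided that $\varepsilon$ is below an absolute constant and $L\ge\min\{D,\ln(1/\varepsilon)\}^4$. With unrestricted depth and $\varepsilon\ge1/L$, the answer is
$$\Theta\big(\log^2(1/\varepsilon)+\log(1/\varepsilon)\sqrt{\log L}\big).$$
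Hence no constant number of gradients guarantees even a small fixed error. The lower bound encodes the trace of a matrix as a Shapley value, so that each gradient reveals only two matrix–vector products. The upper bound is attained by Graded-Shap, a non-adaptive rule with positive weights. Under the same assumptions, we determine the randomized complexity up to a factor $O(\log(1/\varepsilon))$.

## 1 Introduction

The Shapley value is a standard way to attribute the prediction of a decision tree to its features (Lundberg et al., 2020). For a tree with $L$ leaves and depth $D$, it can be computed in $O(LD)$ time (Yu et al., 2022), while the Banzhaf value takes $O(L)$ time (Karczmarz et al., 2022). Li et al. (2026) derive both bounds from one primitive. Their TreeGrad returns the gradient of the multilinear extension at any point of the unit cube in $O(L)$ time. One call gives the Banzhaf value, and their TreeGrad-Shap obtains the Shapley value from $\lceil D/2\rceil$ calls at Gauss–Legendre nodes.

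Later work has tried to use fewer calls. Wettenstein et al. (2026) report that eight nodes suffice on their benchmarks, and their method is now part of XGBoost. Mohammadi et al. (2026) give an instance-dependent error certificate for Gauss–Legendre rules. Guha (2026) exhibits a deep chain that makes XGBoost's eight-node rule reverse an attribution.

These works study particular rules on the diagonal of the cube, and leave open whether a better use of TreeGrad could need far fewer calls. Points off the diagonal can be very informative. For example, one gradient at a point with distinct coordinates determines a symmetric game up to a constant, because the elementary symmetric polynomials have a nonsingular Jacobian there. The closest lower bounds that we know, by Uribarri and Matakos (2026), count coalition values, whereas a single gradient mixes all coalitions. This leads to our question: how many gradients are needed when they may be chosen and combined freely?

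Let the leaf values lie in $[-1,1]$, and define
$$K=\ln L,\qquad \lambda=\min\{D,\ln(1/\varepsilon)\},\qquad s(y)=\min\{\lambda,\,1+\ln(D/y)\},$$
$$M=\lambda\,s(\lambda)+\sqrt{\lambda K\,s(K)}.\tag{1}$$
We prove the following limits.

- Exact computation of a semi-value $\phi^\mu$ on all trees of depth $D$ takes exactly $\min\{|\operatorname{supp}\mu|,\lceil D/2\rceil\}$ gradients (Theorem 1). In particular, the count of TreeGrad-Shap is optimal for the Shapley value.
- If $\varepsilon$ is below a constant and $L\ge\lambda^4$, a deterministic algorithm needs $\Omega(M)$ gradients to estimate even one Shapley value within $\varepsilon$. Derivatives of any fixed higher order do not help, provided the exponent $4$ is increased accordingly (Theorem 2).

On the algorithmic side, we show the following.

- Graded-Shap reaches Euclidean error $\varepsilon$ with $O(M)$ gradients (Theorem 3). Gauss–Legendre rules can need $\Omega(1/(\varepsilon\sqrt{\log(1/\varepsilon)}))$ nodes on trees where $M=O(\log^2(1/\varepsilon))$ (Proposition 2).
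- For small $\varepsilon$ and $L\ge\lambda^4$, the randomized complexity is $\min\{M,\varepsilon^{-2}\}$ up to a factor $O(\log(1/\varepsilon))$. It is $\Theta(M)$ if also $\varepsilon\le(\ln L)^{-\kappa}$ for a fixed $\kappa>1/4$ (Theorem 4).

Theorems 2–4 hold for every fixed Beta Shapley value with $\alpha,\beta\ge1$. The table lists three cases, each for $\varepsilon$ below a constant.

| Trees | Accuracy | Gradients (deterministic) |
|---|---|---|
| depth $D$, $L\ge D^4$ | $\varepsilon\le e^{-D}$ | $\Theta(D)$ |
| depth $D$, $L=2^D$ | $\varepsilon\ge e^{-D}$ | $\Theta(\sqrt{D\log(1/\varepsilon)})$ |
| $L$ leaves, any depth | $\varepsilon\ge1/L$ | $\Theta(\log^2(1/\varepsilon)+\log(1/\varepsilon)\sqrt{\log L})$ |

The lower bounds count queries. They do not bound the running time of algorithms that read the leaves directly.

## 2 Background

**Notation.** A binary tree on $N$ features has a value $\varrho_v$ at each leaf $v$ and a weight $w_e\in(0,1)$ on each edge, with sibling weights summing to one. Fix an instance $\mathbf x$ and a set $S$ of features. A walk from the root follows $\mathbf x$ at splits on features in $S$, and otherwise picks a child according to the weights. The path-dependent game $f_{\mathbf x}(S)$ is the expected value of the leaf reached.

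Let $F_v$ be the set of features on the path to $v$. The multilinear extension of $f_{\mathbf x}$ is
$$\overline f(\mathbf z)=\sum_v\varrho_vW_v(\mathbf z),\qquad W_v(\mathbf z)=\prod_{i\in F_v}\ell_{i,v}(z_i).\tag{2}$$
Here $\ell_{i,v}$ is affine. Its value at $0$ is the product of the weights of the path edges that test feature $i$, and its value at $1$ indicates whether $\mathbf x$ follows all these edges. Thus $\ell_{i,v}$ is nonconstant and maps $[0,1]$ into $[0,1]$. For $\mathbf z\in[0,1]^N$, the numbers $W_v(\mathbf z)$ form a probability distribution.

Let $\mathcal C(L,D)$ be the class of all trees and instances with at most $L$ leaves, depth at most $D$, and leaf values in $[-1,1]$. We assume $1\le\log_2L\le D<L$, since otherwise the class is trivial or one constraint is redundant. We also assume $\varepsilon\le1/e$, so that $\lambda\ge1$.

### 2.1 Semi-Values and Gauss Rules

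Write $g(t)=\nabla\overline f(t\mathbf 1)$, a vector of polynomials of degree less than $D$. The semi-value of a probability measure $\mu$ on $[0,1]$ is
$$\phi^\mu=\int_0^1g(t)\,\mathrm d\mu(t)$$
(Owen, 1972; Dubey et al., 1981). The Beta$(\alpha,\beta)$ value has density proportional to $t^{\beta-1}(1-t)^{\alpha-1}$ (Kwon and Zou, 2022), and $\alpha=\beta=1$ gives the Shapley value. **In all results after Theorem 1, $\mu$ is a Beta measure with fixed real $\alpha,\beta\ge1$, on which constants may depend.**

For a finite measure on a compact interval, the $k$-point Gauss rule is a positive measure on that interval with at most $k$ atoms and the same moments up to degree $2k-1$ (Szegő, 1975, §3.4). A measure supported on at most $k$ points is its own rule.

### 2.2 Gradient Queries

A *query* at $\mathbf z$ returns $\overline f(\mathbf z)$ and $\nabla\overline f(\mathbf z)$ exactly. An algorithm may choose its queries adaptively and process the answers in any measurable way. Its cost is its worst-case number of queries. A randomized algorithm must succeed with probability at least $2/3$ on every input. Our lower bounds allow queries anywhere in $\mathbb R^N$, and they let the algorithm know everything except the leaf values.

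Our hard instances are *bit trees*. Their features are bits, no path tests a bit twice, $\mathbf x=\mathbf 1$, and every edge for the outcome $1$ has the same weight $w$. If a bit tree computes the function $F$, then on the unit cube
$$\overline f(\mathbf z)=\mathbb E F(X),\qquad X_i\sim\operatorname{Bernoulli}\big(w+(1-w)z_i\big)\text{ independently}.\tag{3}$$
For bit trees, the path-dependent game equals both the marginal and the conditional game under independent Bernoulli$(w)$ features. The lower bounds therefore hold for all three games.

## 3 How Few Gradients Can Be Enough?

**Exact values.** Gauss quadrature is classically optimal because the square of the node polynomial vanishes at all nodes and has a positive integral. Off the diagonal, this square is not available. We instead silence each query with two linear factors and recover a square by partial fractions.

**Theorem 1.** *For every probability measure $\mu$ on $[0,1]$ and every $D\ge1$, the least number of queries that computes $\phi^\mu$ exactly on $\mathcal C(2^D,D)$ is $\min\{|\operatorname{supp}\mu|,\lceil D/2\rceil\}$. With fewer queries, every randomized algorithm has an input on which it is exact with probability zero.*

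**A Shapley value as a trace.** A *probe* is a map $p$ from $\{0,1\}^n$ to the unit ball of $\mathbb R^r$ that is computed by a bit tree. Let $\overline p$ be its multilinear extension, as in Eq. (3), and set
$$\overline p_t=\overline p(t\mathbf 1),\qquad G=\int_0^1\overline p_t\,\overline p_t^{\mathsf T}\,\mathrm d\mu(t).$$
Given an $r\times r$ matrix $C$, consider the tree that tests a bit $X_0$ and then runs the probe on two disjoint blocks $X'$ and $X''$ to compute
$$F_C=X_0\cdot p(X')^{\mathsf T}C\,p(X'').\tag{4}$$
Its multilinear extension is $(w+(1-w)z_0)\,\overline p(\mathbf z')^{\mathsf T}C\,\overline p(\mathbf z'')$, so
$$\phi_0^\mu=(1-w)\operatorname{tr}(CG).\tag{5}$$
Yet the whole answer to a query is determined by the two vectors $C\overline p(\mathbf z'')$ and $C^{\mathsf T}\overline p(\mathbf z')$. The algorithm thus faces trace estimation from matrix–vector products, a model studied by Meyer et al. (2021), among others. It remains to find a probe with few leaves for which $G$ has many non-negligible eigenvalues.

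**A waiting-time probe.** Fix integers $a,r\ge1$ and reals $b,\sigma\ge1$. Let $n=\lceil64(a+b)e^\sigma\rceil$, choose a rational $w\in[e^{-\sigma}/16,\,e^{-\sigma}/8]$, and define
$$\Phi(y)=r^{-1/2}\big(\cos(2\pi jy/\sigma)\big)_{j=1}^r.$$
Let $Z_k$ be a sum of $k$ independent exponential variables of mean one. The probe reads its bits in order. If the $a$-th one appears at position $k\le n$, it stops and returns $\mathbb E\,\Phi(\ln Z_k)$. If fewer than $a$ ones appear, it returns $0$.

By Poisson thinning, and up to the truncation at $n$, changing the bias of the bits merely translates the argument of $\Phi$. Distinct frequencies therefore remain orthogonal. A similar logarithmic change of variable diagonalizes the Laplace transform (McWhirter and Pike, 1978).

**Lemma 1.** *This probe has $\Lambda=\sum_{i\le a}\binom ni$ leaves. If $2\pi r\le\sigma\max\{b/2,\sqrt{ab}\}$, then every orthogonal projector $\Pi$ of rank at least $r/2$ satisfies $\operatorname{tr}(\Pi G)\ge c_\mu e^{-\beta\sigma-2b}$, where $c_\mu>0$ depends only on $\mu$.*

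The choice $a=1$ produces the first term of $M$, and $a\asymp K/s(K)$ produces the second. In the next statement, $\lambda$ is a free parameter in Eq. (1).

**Proposition 1.** *Fix an integer $q\ge1$ and $\delta\in(0,1)$. There are $c\in(0,1)$ and $\lambda_0\ge3$ with the following property. If $\lambda_0\le\lambda\le D$ and $L\ge\lambda^{4q}$, then for every integer $1\le r\le cM$ some waiting-time probe satisfies $2qn<D$, $\Lambda^{2q}<L$, and*
$$\operatorname{tr}(\Pi G)\ge e^{-\delta\lambda}\quad\text{for every orthogonal projector }\Pi\text{ of rank at least }r/2.$$

We then take $C$ to be a projector that annihilates every queried vector. This is a fooling-function argument in the sense of Traub et al. (1988).

**Theorem 2.** *Fix an integer $q\ge1$, and let each query return all partial derivatives of $\overline f$ of order at most $2q-1$, so that $q=1$ gives gradient queries. There are $c,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $L\ge\lambda^{4q}$, every deterministic algorithm that estimates a designated coordinate of $\phi^\mu$ within $\varepsilon$ on $\mathcal C(L,D)$ needs at least $cM$ queries.*

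## 4 Graded-Shap

**Few leaves make the gradient smooth.** Although $g$ can have degree $D-1$, its growth near the real axis is controlled by $\ln L$, and the control improves toward the endpoints. For $j\ge1$, set
$$h_j=2^{-j-1},\qquad A_j=\min\{K/j,\;2^{-j}D\}.$$

**Lemma 2.** *For every tree in $\mathcal C(L,D)$ and every real unit vector $\mathbf e$, the polynomial $g_{\mathbf e}(t)=\sum_ie_ig_i(t)$ satisfies the following bounds, and so does $t\mapsto g_{\mathbf e}(1-t)$.*

1. *If $0<t<1$, then $|g_{\mathbf e}(t)|\le(t(1-t))^{-1/2}$.*
2. *If $t_0\in[h_j,2h_j]$, $0<\theta\le1/4$, and $t\in\mathbb C$ has $|t-t_0|\le\theta h_j$, then $|g_{\mathbf e}(t)|\le6h_j^{-1}e^{12\theta^2A_j}$.*
3. *If $h>0$ and $t\in\mathbb C$ has $|t-h/2|\le h$, then $|g_{\mathbf e}(t)|\le h^{-1}e^{5hD}$.*

Composite Gauss rules on geometric meshes are classical (Schwab, 1994). Lemma 2 determines how finely each part of the mesh must be divided. Below, $C_0$ and $C_1$ are sufficiently large constants.

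> **Algorithm 1: Graded-Shap**
>
> 1. If $\lambda=D$, apply the $\lceil D/2\rceil$-point Gauss rule of $\mu$ to $g$ and stop.
> 2. Set $J=\min\{\lceil\log_2(D/\lambda)\rceil,\lceil C_0\lambda\rceil\}$ and $k=\lceil C_1\lambda\rceil$.
> 3. For $j=1,\dots,J$, set $\theta_j=\min\{1/4,\sqrt{\lambda/A_j}\}$ and cut $[h_j,2h_j]$ into $\lceil1/\theta_j\rceil$ equal pieces. On each piece, replace $\mu$ by its $k$-point Gauss rule.
> 4. If $h_J\le\lambda/(2D)$, replace $\mu$ on $[0,h_J]$ by its $k$-point Gauss rule. Otherwise move the mass of $[0,h_J]$ to the point $h_J$.
> 5. Treat the mirror images of these intervals in $[1/2,1]$ in the same way. Call the resulting measure $\nu$.
> 6. Return $\int g\,\mathrm d\nu$, using one call to TreeGrad per atom.

**Theorem 3.** *On $\mathcal C(L,D)$, Graded-Shap uses $O(M)$ queries and its output satisfies $\|\phi^\nu-\phi^\mu\|_2\le\varepsilon$.*

The output is itself a semi-value. Hence, in the range of Theorem 2, adaptivity, points off the diagonal and nonlinear processing together save at most a constant factor.

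**Why not use fewer Gauss–Legendre nodes?** A chain similar to that of Guha (2026) shows that this can be far from optimal.

**Proposition 2.** *For $\varepsilon\le1/13$, there is a tree with $O(\varepsilon^{-2})$ leaves and leaf values in $\{0,1\}$ on which a Gauss–Legendre rule needs $\Omega(1/(\varepsilon\sqrt{\log(1/\varepsilon)}))$ nodes to estimate the Shapley value with Euclidean error $\varepsilon$. Graded-Shap uses $O(\log^2(1/\varepsilon))$ nodes on this tree.*

## 5 When Does Randomness Help?

Sampling along the diagonal, as in Okhrati and Lipani (2021), can remove the dependence on $L$ at low accuracy. Taking a Gaussian matrix in Eq. (4) shows that little more can be gained.

**Theorem 4.** *Let $R$ be the least number of gradient queries with which a randomized algorithm estimates $\phi^\mu$ on $\mathcal C(L,D)$ with Euclidean error $\varepsilon$. Suppose that $L\ge\lambda^4$.*

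1. *Fix $\kappa>1/4$. If $\varepsilon$ is below a constant and $\varepsilon\le K^{-\kappa}$, then $R=\Theta(M)$. The constants depend on $\kappa$.*
2. *For all $\varepsilon$ below a constant, $R=O(\min\{M,\varepsilon^{-2}\})$ and $R=\Omega(\min\{M,\varepsilon^{-2}\}/\ln(1/\varepsilon))$.*

The exponent $1/4$ cannot be lowered. Indeed, $M\ge\sqrt K$ always holds, while $\varepsilon=K^{-\kappa}$ with $0<\kappa<1/4$ gives $R=O(K^{2\kappa})=o(M)$.

## 6 Conclusion

We have shown that TreeGrad-Shap uses the optimal number of gradients for exact Shapley values on depth-$D$ trees. For small error $\varepsilon$ and $L\ge\lambda^4$, the optimal deterministic number is $\Theta(M)$, and Graded-Shap attains it. We have not optimized its constants or tested it empirically. Two gaps remain: the range $L<\lambda^4$, which requires $\varepsilon<\exp(-L^{1/4})$, and the logarithmic factor in Theorem 4(2).

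## Appendix A: Missing Proofs

We use a standard fact twice (see Traub et al., 1988; Simchowitz et al., 2018).

**Gaussian conditioning.** Suppose that finitely many linear functionals of a standard Gaussian vector are observed, each chosen from the earlier answers. Conditionally on the answers, the vector is a known shift plus a standard Gaussian on the common kernel of the functionals. This follows by induction from the independence of orthogonal Gaussian components.

When a random input falls outside $\mathcal C(L,D)$, we stop the algorithm at its query budget.

### A.1 Proof of Theorem 1

Since $g$ has degree less than $D$, the $\lceil D/2\rceil$-point Gauss rule of $\mu$ is exact. If $\mu$ has finite support, querying its atoms is exact too.

For the lower bound, let $m<\min\{|\operatorname{supp}\mu|,\lceil D/2\rceil\}$, so that $2m+1\le D$. Take the complete bit tree on features $0,\dots,2m$ with $w=1/2$. By Eq. (3), the map from real leaf values to $\overline f$ is a linear bijection onto the multilinear polynomials.

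We claim that for any points $\mathbf z^1,\dots,\mathbf z^m$, some multilinear polynomial vanishes with its gradient at all of them and has $\phi^\mu\ne0$. Set $\rho_{2l-1}=z^l_{2l-1}$ and $\rho_{2l}=z^l_{2l}$, and define
$$H(\mathbf z)=\prod_{j=1}^{2m}(z_j-\rho_j),\qquad P(t)=\prod_{j=1}^{2m}(t-\rho_j).$$
Two factors of $H$ vanish at each $\mathbf z^l$, so both $H$ and $z_0H$ vanish there with their gradients. Moreover,
$$\phi_0^\mu(z_0H)=\int P\,\mathrm d\mu,\qquad\phi_j^\mu(H)=\int\frac{P(t)}{t-\rho_j}\,\mathrm d\mu(t)\quad(j\ge1).\tag{6}$$

Let $O$ be the set of roots of $P$ with odd multiplicity, and let $Q(t)=P(t)/\prod_{\rho\in O}(t-\rho)$. Then $Q$ is the square of a monic real polynomial of degree at most $m$. Since $\mu$ has more than $m$ support points, $\int Q\,\mathrm d\mu>0$. If $O$ is empty, then $Q=P$. Otherwise, the partial fraction expansion of $1/\prod_{\rho\in O}(t-\rho)$ writes $Q$ as a linear combination of the polynomials $P(t)/(t-\rho)$. In both cases some integral in Eq. (6) is nonzero, which proves the claim.

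Now fix the coins of an $m$-query algorithm and draw standard Gaussian leaf values. By the claim, $\phi^\mu$ is not identically zero on the common kernel of the observed functionals. By Gaussian conditioning, the output is exact with probability zero. The leaf values all lie in $[-1,1]$ with positive probability, so Fubini's theorem gives a valid input on which the algorithm is exact with probability zero over its coins. ∎

### A.2 Proof of Lemma 1

There are $\binom na$ leaves at which the $a$-th one has appeared, and $\sum_{i<a}\binom ni$ other leaves.

*Change of variable.* For $y\in Y=[\ln4,\ln4+\sigma]$, put $u=e^{-y}$ and $t=(u-w)/(1-w)$. At $t\mathbf 1$, the bits in Eq. (3) have bias $u$. Since $2w\le u\le1/4$, we have $u/2\le t\le1/4$ and $|\mathrm dt/\mathrm dy|\ge u$. Hence, on this range,
$$\mathrm d\mu(t)\ge c'u^\beta\,\mathrm dy\ge c''e^{-\beta\sigma}\,\mathrm dy,\tag{7}$$
where $c',c''>0$ depend only on $\mu$.

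*Thinning.* Extend the bits to an infinite sequence, and let $T$ be the position of the $a$-th one. Use the bits to mark the arrivals of an independent Poisson process of rate one. The marked arrivals form a Poisson process of rate $u$, so $Z_T$ has the law of $Z_a/u$. Therefore
$$V(y):=\mathbb E\,\Phi(\ln Z_T)=\mathbb E\,\Phi(y+\ln Z_a).$$
We have $\|\Phi\|_2\le1$ and $nu\ge16(a+b)$. The Chernoff bound gives
$$\|\overline p_t-V(y)\|_2\le\Pr[T>n]=\Pr[\operatorname{Bin}(n,u)<a]\le e^{-nu/8}\le e^{-b}/4.\tag{8}$$

*Diagonalization.* Put $\xi_j=2\pi j/\sigma$ and $\chi(\xi)=\mathbb E Z_a^{\mathrm i\xi}=\Gamma(a+\mathrm i\xi)/\Gamma(a)$. Then $V_j(y)=r^{-1/2}\operatorname{Re}(\chi(\xi_j)e^{\mathrm i\xi_jy})$. Orthogonality over a period yields
$$\frac1\sigma\int_YVV^{\mathsf T}\mathrm dy=\frac1{2r}\operatorname{diag}\big(|\chi(\xi_j)|^2\big).$$
For $\xi>0$, the product formula for the Gamma function gives
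$$-\ln|\chi(\xi)|^2=\sum_{k\ge0}\ln\Big(1+\frac{\xi^2}{(a+k)^2}\Big)\le\min\{2\xi^2/a,\;\pi\xi\}.$$
The first bound uses $\sum_{k\ge0}(a+k)^{-2}\le2/a$, and the second uses $\int_0^\infty\ln(1+\xi^2/x^2)\,\mathrm dx=\pi\xi$. By hypothesis $\xi_j\le\max\{b/2,\sqrt{ab}\}$, so $|\chi(\xi_j)|^2\ge e^{-2b}$ for all $j\le r$.

If $\Pi$ has rank at least $r/2$, it follows that $\sigma^{-1}\int_Y\|\Pi V\|_2^2\,\mathrm dy\ge e^{-2b}/4$. By Eq. (8) and the triangle inequality in $L^2$,
$$\frac1\sigma\int_Y\|\Pi\overline p_t\|_2^2\,\mathrm dy\ge e^{-2b}/16.$$
Since $\operatorname{tr}(\Pi G)=\int\|\Pi\overline p_t\|_2^2\,\mathrm d\mu$ and $\sigma\ge1$, Eq. (7) finishes the proof. ∎

### A.3 Proof of Proposition 1

Choose $\gamma=\min\{1/(2000q),\,\delta/(2\beta+4)\}$ and put $b=\gamma\lambda$. Take $\lambda_0\ge1/\gamma$, so that $b\ge1$. In both cases below, $1\le\sigma\le b$. The bound of Lemma 1 is then at least $c_\mu e^{-\delta\lambda/2}\ge e^{-\delta\lambda}$ once $\lambda_0$ is large enough. It remains to check the size constraints and that $\sigma\max\{b/2,\sqrt{ab}\}=\Omega(M)$. We use $n\le65(a+b)e^\sigma$.

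*Case 1: $\lambda s(\lambda)\ge M/2$.* Let $d=\min\{D,L^{1/(2q)}\}$, which is at least $\lambda$. Choose
$$a=1,\qquad\sigma=\min\{b,\,1+\ln(d/\lambda)\}.$$
Then $n\le130e\gamma d\le d/(3q)$. Hence $2qn<D$ and $\Lambda=n+1\le2n<L^{1/(2q)}$.

If $d<D$, then $d=L^{1/(2q)}\ge\lambda^2$, and so $\ln(d/\lambda)\ge K/(4q)\ge\ln(D/\lambda)/(4q)$. Whether or not $d=D$, we obtain $\sigma\ge\gamma s(\lambda)/(4q)$. Thus $\sigma b/2\ge\gamma^2M/(16q)$.

*Case 2: $\lambda s(\lambda)<M/2$.* Now $Ks(K)>\lambda s(\lambda)^2\ge\lambda s(\lambda)$. The function $y\,s(y)$ is increasing on $(0,D]$, so $K>\lambda$. Therefore $s(K)\le s(\lambda)$, which gives $K/s(K)\ge\lambda$. Choose
$$a=\lceil\gamma K/s(K)\rceil,\qquad\sigma=\min\{b,s(K)\}.$$
Then $b\le a\le2\gamma K/s(K)$ and $\gamma s(K)\le\sigma\le s(K)$. Since $e^\sigma\le eD/K$,
$$n\le130ae^\sigma\le260e\gamma D<D/(2q).$$
From $\Lambda\le(en/a)^a$ we get
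$$\ln\Lambda\le a(6+\sigma)\le7a\,s(K)\le14\gamma K<K/(2q).$$
Finally, $\sigma\sqrt{ab}\ge\gamma^2\sqrt{\lambda Ks(K)}\ge\gamma^2M/2$. ∎

### A.4 Proof of Theorem 2

At least one query is always needed, because a stump can have $\phi^\mu=1$ or $\phi^\mu=-1$. This settles every case in which $M$ is bounded by a constant.

Take the constants of Proposition 1 for $\delta=1/(2q)$, and let $\varepsilon_0=e^{-\lambda_0}$. If $D<\lambda_0$, then $M=O(1)$. We may therefore assume that $\lambda\ge\lambda_0$ and $r=\lfloor cM\rfloor\ge1$. Let $p$ be the corresponding probe.

Use one bit $X_0$ and $2q$ disjoint blocks $X^1,\dots,X^{2q}$ of $n$ bits each. For an orthogonal projector $\Pi$, define
$$F=X_0\prod_{i=1}^q\big\langle\Pi p(X^{2i-1}),\,\Pi p(X^{2i})\big\rangle.$$
A bit tree computes $F$ by testing $X_0$ and, if $X_0=1$, running the probe on each block in turn. This tree has depth at most $2qn+1\le D$ and $\Lambda^{2q}+1\le L$ leaves. Its leaf values lie in $[-1,1]$, and its shape does not depend on $\Pi$.

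Suppose that an algorithm uses $m\le r/(4q)$ queries. Run it on this tree with all leaf values zero. For each query and each block, evaluate $\overline p$ at the coordinates of the query in that block. This gives at most $r/2$ vectors. Let $\Pi$ project onto the orthogonal complement of their span.

Because the blocks are disjoint, the multilinear extension of $F$ is obtained by replacing $X_0$ with $w+(1-w)z_0$ and $p$ with $\overline p$. All $2q$ vectors $\Pi\overline p$ vanish at every query, so all derivatives of order at most $2q-1$ vanish there. The algorithm thus receives the same answers, and gives the same output, for $F$ and $-F$. However, Jensen's inequality gives
$$\phi_0^\mu(F)=(1-w)\int\|\Pi\overline p_t\|_2^{2q}\,\mathrm d\mu\ge\tfrac12\operatorname{tr}(\Pi G)^q\ge\tfrac12e^{-\lambda/2}>e^{-\lambda}\ge\varepsilon.$$
The error exceeds $\varepsilon$ on one of the two inputs. Hence more than $r/(4q)$ queries are needed. ∎

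### A.5 Proof of Lemma 2

*Part 1.* Include each feature in $S$ independently with probability $t$. The functions $(\mathbb 1_{i\in S}-t)/\sqrt{t(1-t)}$ are orthonormal, and their inner products with $f_{\mathbf x}(S)$ are $\sqrt{t(1-t)}\,g_i(t)$. Since $|f_{\mathbf x}|\le1$, Bessel's inequality proves the bound.

*Part 3.* For $\mathbf z\in\mathbb C^N$, let $R_i=|z_i|+|1-z_i|$. Each factor $\ell$ in Eq. (2) satisfies
$$|\ell(z_i)|\le|1-z_i|\,\ell(0)+|z_i|\,\ell(1)=R_i\,\ell(|z_i|/R_i).$$
The $W_v$ sum to one at the point $(|z_i|/R_i)_i$ of the unit cube, so
$$|\overline f(\mathbf z)|\le\max_v\prod_{i\in F_v}R_i.\tag{9}$$
Take $\mathbf z=t\mathbf 1+\zeta\mathbf e$ with $|\zeta|=h$. Then $|z_i|\le5h/2$ and $R_i\le1+5h$. Since $g_{\mathbf e}(t)$ is the derivative of $\overline f(t\mathbf 1+\zeta\mathbf e)$ at $\zeta=0$, Cauchy's estimate proves the bound.

*Part 2.* Put $\omega=h_j/2=2^{-j-2}$, and take $\mathbf z=t\mathbf 1+\zeta\mathbf e$ with $|\zeta|=h_j/4$. Writing $z_i=\tau_i+\mathrm iy_i$, we have
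$$\omega\le\tau_i\le1-\omega,\qquad y_i^2\le\omega^2(8\theta^2+e_i^2/2).$$
Hence $R_i\le1+y_i^2/\omega$, and Eq. (9) gives
$$|\overline f(\mathbf z)|\le\exp(2\theta^2\,2^{-j}D+1/4).\tag{10}$$

For a bound in terms of $L$, consider one factor $\ell=\ell_{i,v}$ with slope $\ell'$, and put $\psi=\ell(\tau_i)\in(0,1)$. We have $|\ell'|\le1$. Also $|\ell'|\omega\le\min\{\psi,1-\psi\}$, because $\ell(\tau_i\pm\omega)\in[0,1]$. Thus $\rho=(\ell'\omega/\psi)^2$ is at most $1$. We claim that
$$\rho\le\frac{2\ln(1/\psi)}{\ln(1/\omega)}.$$
There are three cases.

- If $\psi\le\omega$, the claim follows from $\rho\le1$.
- If $\omega<\psi\le1/2$, it follows from $\rho\le\omega^2/\psi^2$, since $x^2\ln(1/x)$ is increasing on $(0,1/2]$.
- If $\psi>1/2$, then $\rho\le4\omega(1-\psi)\le4\omega\ln(1/\psi)$, and $\omega\ln(1/\omega)\le1/2$.

With $\eta=8\theta^2/\ln(1/\omega)\le12\theta^2/j<1$, we obtain
$$|\ell(z_i)|=\psi\sqrt{1+\rho y_i^2/\omega^2}\le\psi\,e^{4\rho\theta^2+e_i^2/4}\le\psi^{1-\eta}e^{e_i^2/4}.$$
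Multiplying along each path and applying Hölder's inequality gives
$$|\overline f(\mathbf z)|\le e^{1/4}\sum_vW_v(\boldsymbol\tau)^{1-\eta}\le e^{1/4}L^\eta.\tag{11}$$
Eqs. (10) and (11) imply $|\overline f(\mathbf z)|\le e^{1/4}e^{12\theta^2A_j}$. Cauchy's estimate and $4e^{1/4}<6$ prove the bound.

Every property of Eq. (2) used above is preserved under $\mathbf z\mapsto\mathbf 1-\mathbf z$, which gives the mirrored bounds. ∎

### A.6 Proof of Theorem 3

If $\lambda=D$, the rule is exact and $M\ge D$. Assume now that $\lambda<D$, so that $\varepsilon=e^{-\lambda}$.

*Error.* Suppose that a polynomial is bounded by $B$ on the disc of radius $|I|$ about the midpoint of an interval $I$. Its Taylor polynomial of degree $2k-1$ approximates it on $I$ within $2B4^{-k}$. The $k$-point Gauss rule on $I$ therefore errs by at most $4\mu(I)B4^{-k}$.

Fix a real unit vector $\mathbf e$, and recall that $\mu$ has a bounded density. By Lemma 2(2), the total error for $g_{\mathbf e}$ on $[h_j,2h_j]$ is $O(e^{12\lambda}4^{-k})$. If $h_J\le\lambda/(2D)$, Lemma 2(3) gives the same bound on $[0,h_J]$. Otherwise $J\ge C_0\lambda$, and Lemma 2(1) bounds the error on $[0,h_J]$ by $O(\sqrt{h_J})$. The mirrored intervals obey the same bounds. The total error is thus
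$$O\big(Je^{12\lambda}4^{-k}+2^{-C_0\lambda/2}\big),$$
which is at most $e^{-\lambda}$ when $C_0$ and then $C_1$ are large enough. Taking the supremum over $\mathbf e$ gives the Euclidean bound.

*Cost.* The number of atoms is
$$O\Big(\lambda J+\sqrt\lambda\sum_{j\le J}\sqrt{A_j}\Big),$$
and $J=O(s(\lambda))$. The bound $A_j\le K/j$ shows that the sum is at most $2\sqrt{KJ}=O(\sqrt{K\lambda})$. Splitting it at $J'=\lceil\log_2(D/K)\rceil\ge1$ shows that it is also at most
$$2\sqrt{KJ'}+\sum_{j>J'}\sqrt{2^{-j}D}=O(\sqrt{KJ'}).$$
Hence the sum is $O(\sqrt{Ks(K)})$, and the number of atoms is $O(M)$. ∎

### A.7 Proof of Proposition 2

Let $d=\lfloor(9\varepsilon)^{-2}\rfloor\ge2$ and $w=1/d$. Take the chain with $d+1$ leaves that outputs $1$ if all $d$ bits are zero, and $0$ otherwise. Then $g_i(t)=-(1-w)^d(1-t)^{d-1}$ for every $i$, and $(1-w)^d\ge1/4$.

The smallest node of the $k$-point Gauss–Legendre rule on $[0,1]$ is $\sin^2(\vartheta/2)$ for some $\vartheta\in(\pi/(2k+1),\pi)$ (Szegő, 1975, Theorem 6.21.2). It is therefore at least $(2k+1)^{-2}$. So the rule assigns $(1-t)^{d-1}$ a value of at most $\exp(-(d-1)/(2k+1)^2)$, while its integral is $1/d$.

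If $(2k+1)^2\le(d-1)/\ln(2d)$, every coordinate has error at least $1/(8d)$. The Euclidean error is then at least $1/(8\sqrt d)>\varepsilon$, which proves the lower bound on $k$. For this tree $K=O(\log(1/\varepsilon))$, so $M\le\lambda^2+\lambda\sqrt K=O(\log^2(1/\varepsilon))$. ∎

### A.8 Proof of Theorem 4

*Upper bounds.* Theorem 3 gives $R=O(M)$. Next, draw $t$ with density $1/(\pi\sqrt{t(1-t)})$, and let $\mu'$ be the density of $\mu$. The vector $\pi\sqrt{t(1-t)}\,\mu'(t)g(t)$ has mean $\phi^\mu$, and its norm is $O(1)$ by Lemma 2(1). By Chebyshev's inequality, an average of $O(\varepsilon^{-2})$ samples suffices.

*A criterion for lower bounds.* Take a probe from Proposition 1 with $q=1$, and let $\Delta$ be its guaranteed lower bound on $\operatorname{tr}(\Pi G)$. Put $B=C_2\sqrt{\ln(2r)}$ for a large absolute constant $C_2$. We show that
$$\Delta>4\varepsilon B\sqrt r\quad\Longrightarrow\quad R>r/4.\tag{12}$$

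Let $C$ have independent standard Gaussian entries. We first bound the leaf values of $F_C$. Since $\|\Phi'\|_2\le2\pi r/\sigma$, every $\Phi(y)$ is within $1/r$ of the value of $\Phi$ at one of $7r^2$ equally spaced points in a period. At each pair of these points, $\Phi(y)^{\mathsf T}C\Phi(y')$ is a centered Gaussian of variance at most one. By a union bound, all these values are $O(\sqrt{\ln(2r)})$ with probability at least $7/8$.

By Markov's inequality, $\|C\|_F\le4r$ with probability at least $15/16$. In that event, moving $y$ and $y'$ to the grid changes the value by at most $8$. Every leaf vector of the probe is zero or an average of values of $\Phi$. Hence $F_{C/B}$ belongs to $\mathcal C(L,D)$ with probability at least $3/4$, and a correct algorithm succeeds on this random input with probability at least $1/2$.

Now fix the coins of an algorithm with at most $r/4$ queries. At each query, reveal both $C\mathbf v$ and $C^{\mathsf T}\mathbf v$ for $\mathbf v\in\{\overline p(\mathbf z'),\overline p(\mathbf z'')\}$. These products determine the answer. Let $\Pi$ project onto the orthogonal complement of all these vectors $\mathbf v$, so that its rank is at least $r/2$. The common kernel of the observations consists of the matrices $E$ with $E=\Pi E\Pi$.

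By Gaussian conditioning and Eq. (5), $\phi_0^\mu$ is conditionally Gaussian with standard deviation
$$\frac{(1-w)\|\Pi G\Pi\|_F}{B}\ge\frac{\operatorname{tr}(\Pi G)}{2B\sqrt r}\ge\frac{\Delta}{2B\sqrt r}.$$
It therefore lies within $\varepsilon$ of the output with probability at most $2\varepsilon B\sqrt r/\Delta<1/2$. Averaging over the coins proves Eq. (12).

As in Section A.4, we may assume below that $\lambda\ge\lambda_0$ and $r\ge1$, since otherwise the claimed lower bound follows from $R\ge1$.

*Part 1.* Take $\delta=\frac12(1-\frac1{4\kappa})$ and $r=\lfloor cM\rfloor$. Since $K\le\varepsilon^{-1/\kappa}$,
$$r\le\lambda^2+\lambda\sqrt K\le2\ln^2(1/\varepsilon)\,\varepsilon^{-1/(2\kappa)}.$$
Thus $4\varepsilon B\sqrt r=O(\varepsilon^{2\delta}\ln^{3/2}(1/\varepsilon))$. For small $\varepsilon$, this is less than $\varepsilon^\delta\le e^{-\delta\lambda}=\Delta$. Eq. (12) gives $R=\Omega(M)$.

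*Part 2.* By Part 1 we may assume that $\varepsilon>K^{-1/2}$. Then $\lambda\le\sqrt K$, and so $M\le2\ln(1/\varepsilon)\sqrt K$.

Apply Proposition 1 with $\delta=1/2$ and with $\lambda_0$ in place of $\lambda$. For this parameter the quantity in Eq. (1) is at least $\sqrt K$, and $\Delta=e^{-\lambda_0/2}$ is a constant. We may therefore take
$$r=\big\lfloor c'\min\{\sqrt K,\ \varepsilon^{-2}/\ln(1/\varepsilon)\}\big\rfloor$$
for a small constant $c'$. Then $4\varepsilon B\sqrt r=O(\sqrt{c'})<\Delta$, and Eq. (12) gives $R=\Omega(\min\{M,\varepsilon^{-2}\}/\ln(1/\varepsilon))$. ∎
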